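# Equilibrium Learning in General-Sum Convex Markov Games via Harmonic Shadow Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

In a convex Markov game, each agent maximizes a concave function of its occupancy measure or, more generally, of an expected vector return. Learning guarantees are known for zero-sum and potential games, while the general-sum case has remained open. We determine how the cost of learning correlated equilibria in this case depends on the accuracy. In **H**armonic **S**hadow-reward **L**earning (HSL), the agents solve a sequence of ordinary Markov games and exchange no messages. For $\beta$-smooth utilities, HSL finds an $\epsilon$-correlated equilibrium in $e^{O(\sqrt{\beta/\epsilon})}\cdot\tilde O(H^5SA^2/\epsilon^2)$ episodes (Theorem 4.6). Here $H$ is the horizon, $S$ the number of states and $A$ the number of actions of one agent. The number of agents enters only through logarithms. We also prove that the exponent is optimal. Every algorithm needs $e^{\Omega(\sqrt{\beta/\epsilon})}$ samples to find even a *coarse* correlated equilibrium, in games whose parameters are polynomial in $\beta/\epsilon$ and whose utilities are a reward minus a squared cost (Theorem 5.4). Thus the curse of multiagency can be broken at every fixed accuracy, but not at a polynomial rate.

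## 1 Introduction

Reinforcement learning (RL) usually scores a policy by its expected return, which is linear in the policy's occupancy measure. Exploration, imitation, fairness and safety penalties lead to concave functions of that measure. For a single agent these *general utilities* are well understood: one linearizes the utility, solves an ordinary RL problem, and repeats polynomially many times [12, 18, 20].

With many self-interested agents, the standard targets are correlated equilibria (CE) and coarse correlated equilibria (CCE). The obstacle is the *curse of multiagency*: the number of joint actions is exponential in the number of agents. For linear utilities, V-learning removes this obstacle with polynomially many episodes [13, 17].

Convex Markov games combine the two settings. Gemp et al. [11] introduced them, proved that Nash equilibria exist, and proposed a method without convergence guarantees. Provable algorithms followed for two-player zero-sum games [14] and for potential games [3]. Barakat et al. [3] list efficient algorithms for general convex Markov games as open, and their learning guarantees require a potential. This leaves a basic question: *can equilibria of general-sum convex Markov games be learned without the curse of multiagency, and at what rate?*

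| Interaction | Utility | Solution | Samples |
|---|---|---|---|
| Team [19] | general | stationary point | polynomial |
| Two-player zero-sum [14] | concave | Nash | polynomial, with coverage |
| Potential [3] | concave | Nash | polynomial, with coverage |
| General-sum [13, 17] | linear | CE, CCE | polynomial |
| General-sum [11] | concave | Nash | no guarantee |
| **General-sum (this work)** | **smooth concave** | **CE, CCE** | $e^{\Theta(\sqrt{\beta/\epsilon})}\cdot$ polynomial |

*Table 1: Learning guarantees in multi-agent RL. "Coverage" refers to full-support or distribution-mismatch assumptions, which we do not make.*

We answer this question with an algorithm and a matching lower bound. In each round of the algorithm, every agent

1. forecasts its occupancy measure from past estimates and differentiates its utility there, obtaining a *shadow reward* in the sense of Zhang et al. [19];
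2. averages its past shadow rewards;
3. runs V-learning on that average; and
4. estimates its occupancy measure under the resulting policy.

The forecast and the average use the harmonic weights that Fishelson and Mohri [8] introduced for online calibration. Appendix A discusses related work further.

**Contributions.**

- We reduce general-sum convex Markov games to linear ones in a decentralized way. This gives, to our knowledge, the first approximation scheme for their correlated equilibria. It covers nonsmooth utilities (Theorem 4.6) and discounted games (Corollary 4.7).
- We prove an unconditional lower bound that matches the exponent for smooth utilities up to a constant factor (Theorem 5.4). It holds for centralized algorithms with a simulator, and for outputs of any size and memory.
- We rule out polynomial sample complexity even when every utility is a known function of the agent's own marginal occupancy measure (Corollary 5.5).

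## 2 Problem Formulation

Consider an episodic game with $N$ agents, $S$ states and horizon $H$. The first state is drawn from a fixed distribution. At step $h$ in state $s_h$, agent $i$ chooses an action from a set $\mathcal A_{i,h}(s_h)\subseteq\mathcal A_i$, where $|\mathcal A_i|\le A$. Given the joint action $a_h$, agent $i$ observes a feature vector $\phi_{i,h}(s_h,a_h)\in\mathbb R^d$, and the next state is drawn from $P_h(\cdot\mid s_h,a_h)$. The maps $P$ and $\phi$ are unknown.

**Policies and Deviations.** We follow [13]. A *joint policy* $\pi$ draws a random seed at the start of each episode. It then recommends joint actions as a function of the seed and the history of states and joint actions. A *deviation* $\psi$ of agent $i$ chooses that agent's action from the history, its current recommendation and private randomness. The deviation is *coarse* if it ignores the recommendation. We write $\psi\diamond\pi$ for the resulting joint policy.

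**Local Utility.** Let $\Phi_i=\sum_{h=1}^H\phi_{i,h}(s_h,a_h)$ and $z_i^\pi=\mathbb E_\pi[\Phi_i]$. The utility of agent $i$ is $F_i(z_i^\pi)$, where $F_i$ is concave and known only to agent $i$.

If $\phi_{i,h}(s,a)=\mathbf e(s,a_i)/H$, with $\mathbf e(\cdot)$ a standard basis vector, then $z_i^\pi$ is the *marginal occupancy measure* $\lambda_i^\pi$. Appending coordinates adds rewards that depend on the joint action, as in [11], or the marginals of other agents, as in [3]. We do not cover utilities that depend on the opponents' policies other than through such expectations.

**Equilibrium.** As with the mixed strategies of [11], a policy may be drawn at random before play, and an agent then receives its expected utility.

**Definition 2.1.** A distribution $\sigma$ over joint policies is an *$\epsilon$-CE* if, for every agent $i$ and every deviation $\psi$ of that agent,
$$\mathbb E_{\pi\sim\sigma}\big[F_i(z_i^{\psi\diamond\pi})-F_i(z_i^{\pi})\big]\le\epsilon. \tag{1}$$
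It is an *$\epsilon$-CCE* if (1) holds for all coarse deviations.

The policy $\pi$ is drawn once, whereas its seed is redrawn in each episode. For linear $F_i$ the two draws can be merged, and Definition 2.1 becomes the usual one [13]. For concave $F_i$ the first draw is needed for tractability: forcing $\sigma$ to be a point mass makes the problem PPAD-hard at constant accuracy (Appendix A).

## 3 Elements of Equilibrium Learning with Concave Utilities

### 3.1 Shadow Rewards and Shadow Games

Following [19], we call $\nabla F_i(p)$ the *shadow reward* of agent $i$ at the point $p$. Given vectors $r=(r_1,\dots,r_N)$, the *shadow game* $\mathcal M(r)$ is the ordinary Markov game with rewards $\langle r_i,\phi_{i,h}(s,a)\rangle$. Agent $i$'s value in it is $\langle r_i,z_i^\pi\rangle$.

By concavity, an equilibrium $\pi$ of $\mathcal M(r)$ is an equilibrium of the convex game if $r_i=\nabla F_i(z_i^\pi)$ for all $i$. This condition is circular. With one agent, iterated linearization resolves it by ascending the utility. A general-sum game has no function to ascend, and a small change in $r$ can move its equilibria far.

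### 3.2 Harmonic Forecasts

We therefore let the equilibria of successive shadow games be arbitrary, and predict only their averages. For a window length $n$, put
$$W=\sum_{j=1}^n\frac1j,\qquad w_j=\frac1{jW}\quad(1\le j\le n).$$
For any bounded sequence, the $w$-average of the next $n$ terms is typically within $O(1/\log n)$ of the $w$-average of the previous $n$ terms (Lemma 4.5). A shadow reward computed from the past is therefore nearly correct for a mixture of future policies.

Each future policy belongs to many such mixtures. We give it the corresponding average of their shadow rewards.

### 3.3 Harmonic Shadow-Reward Learning

Let $\mathcal T=\{n+1,\dots,2n\}$, and set $g_i^t=0$ for all integers $t\notin\mathcal T$.

> **Algorithm 1 (HSL).** Input: window $n$, episode budgets $K$ and $B$.
>
> For $t=1,\dots,3n$, every agent $i$ does the following.
>
> 1. If $t\in\mathcal T$, set $p_i^t=\sum_{j=1}^n w_j\hat y_i^{t-j}$ and $g_i^t=\nabla F_i(p_i^t)$.
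> 2. Set $r_i^t=\sum_{j=1}^n w_jg_i^{t-j}$.
> 3. Run V-learning on $\mathcal M(r^t)$ for $K$ episodes. Let $\pi^t$ be the joint output policy.
> 4. Play $\pi^t$ for $B$ episodes, and let $\hat y_i^t$ be the average of $\Phi_i$.
>
> For $\tau\in\mathcal T$, let $\Pi^\tau$ be the joint policy that draws $j\sim w$ in each episode and follows $\pi^{\tau+j}$. Output the uniform distribution $\sigma$ on $(\Pi^\tau)_{\tau\in\mathcal T}$.

An agent uses only the states, its own actions and features, its own utility, and shared random bits. In particular, no joint occupancy measure is estimated.

## 4 Equilibrium Gap and Sample Complexity

We first state the conditions on the utilities. Fix $q\in[1,\infty]$ and write $\|\cdot\|$ for the $\ell_q$ norm.

**Assumption 4.1.** For every agent $i$:

(i) $\sum_h\|\phi_{i,h}(s_h,a_h)\|\le1$ along every possible trajectory.

(ii) $F_i$ is concave on a convex set containing all values of $\Phi_i$. At each point of this set, the agent can compute a supergradient $\nabla F_i$ of dual norm at most $G$.

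**Assumption 4.2 (used only where stated).** The norm is Euclidean, and each $\nabla F_i$ is $\beta$-Lipschitz.

Marginal occupancy features satisfy Assumption 4.1(i) for every $q$. Throughout, $0<\epsilon\le G$ and $\delta\in(0,1)$. The notation $\tilde O$ hides factors polylogarithmic in $N,S,A,H,n,G/\epsilon$ and $1/\delta$. Define
$$y_i^t=z_i^{\pi^t},\qquad x_i^\tau=z_i^{\Pi^\tau}=\sum_{j=1}^nw_jy_i^{\tau+j}.$$
The first lemma collects the sampling errors.

**Lemma 4.3.** There is a choice $K=\tilde O(H^5SA^2G^2/\epsilon^2)$ with the following property. Take $B=\lceil W^2(1+\sqrt{2\ln(6nN/\delta)})^2\rceil$ if $q=2$, and $B=\lceil2d^2W^2\ln(12nNd/\delta)\rceil$ otherwise. Then, with probability at least $1-\delta$, for all $i$, $t$ and $\psi$,
$$\langle r_i^t,\ z_i^{\psi\diamond\pi^t}-y_i^t\rangle\le\epsilon/4\qquad\text{and}\qquad\|\hat y_i^t-y_i^t\|\le1/W. \tag{2}$$

See Appendix B for the proof. Next we transfer the guarantees of the shadow games to the convex game. The only loss is the linearization error
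$$D_i(x,p)=F_i(p)+\langle\nabla F_i(p),x-p\rangle-F_i(x).$$

**Lemma 4.4.** If (2) holds, then for every $i$ and $\psi$,
$$\mathbb E_{\pi\sim\sigma}\big[F_i(z_i^{\psi\diamond\pi})-F_i(z_i^\pi)\big]\le\frac\epsilon2+\frac1n\sum_{\tau\in\mathcal T}D_i(x_i^\tau,p_i^\tau).$$

See Appendix C for the proof. The right-hand side does not involve $\psi$, so an agent never has to forecast what would happen after a deviation. It remains to bound the forecast error. The next lemma is a fixed-window version of the harmonic calibration bound of [8]. We include a proof in Appendix D.

**Lemma 4.5.** Suppose (2) holds, and let $\kappa=\max\{2,\ln d\}$. For every $i$:

(i) If $q=2$, then $\frac1n\sum_{\tau\in\mathcal T}\|x_i^\tau-p_i^\tau\|^2\le100/W^2$.

(ii) For every $q$, $\frac1n\sum_{\tau\in\mathcal T}\|x_i^\tau-p_i^\tau\|\le26\kappa/W$.

Choosing the window now gives the main upper bound, proved in Appendix E.

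**Theorem 4.6.** Under Assumption 4.1, with $K$ and $B$ from Lemma 4.3, HSL uses $3n(K+B)$ episodes. It outputs an $\epsilon$-CE with probability at least $1-\delta$ in each of the following cases.

(i) Assumption 4.2 holds and $n=\lceil e^{10\sqrt{\beta/\epsilon}}\rceil$. The number of episodes is then
$$e^{O(\sqrt{\beta/\epsilon})}\cdot\tilde O\big(H^5SA^2G^2/\epsilon^2\big).$$

(ii) $q=2$ and $n=\lceil e^{40G/\epsilon}\rceil$.

(iii) $q$ is arbitrary and $n=\lceil e^{104\kappa G/\epsilon}\rceil=(2d)^{O(G/\epsilon)}$.

Each agent evaluates $n$ supergradients. Its remaining work is polynomial in $S,A,H,d$ and the number of episodes. For $\beta=0$, case (i) recovers the rate of V-learning.

**Corollary 4.7 (Discounted games).** Consider a game with discount factor $\gamma$ in which each $F_i$ is a function of agent $i$'s normalized discounted marginal occupancy measure. Suppose Assumption 4.1(ii) holds on the simplex. Then each case of Theorem 4.6, with $H=\lceil\ln(4G/\epsilon)/(1-\gamma)\rceil$, yields a $2\epsilon$-CE in nonstationary policies.

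## 5 Optimality of the Exponent

We now show that the factor $e^{O(\sqrt{\beta/\epsilon})}$ is necessary. A *query* specifies $(h,s,a)$ and returns the features of all agents and a sample of the next state. An episode costs $H$ queries.

The hard game has two populations, each of which must forecast the other. Their actions encode positions on a hidden line of length $2^m$. An accurate forecast places a population ahead of the other one. They cannot both be ahead, so an equilibrium must reach the end of the line. A learner, however, advances only one position per query.

### 5.1 The Hidden Line

Fix an integer $m\ge1$ and set
$$M=2^m,\qquad\theta=\frac1{16m},\qquad H=\frac{16}{\theta^2},\qquad L=\frac{4(m+4)}{\theta^2},\qquad\epsilon_m=\frac{\theta^2}{512}=\frac1{2^{17}m^2}.$$
On $\mathbb R^L$ we use the normalized inner product $(u,v)=\frac1L\sum_ku_kv_k$ and its norm $|u|$.

For $0\le\ell<m$, let $\mathcal D_\ell$ be the partition of $\{0,\dots,M-1\}$ into consecutive intervals of length $2^\ell$. Let $J_\ell(u)$ be the member of $\mathcal D_\ell$ containing $u$. A *codebook* assigns a vector $v_J\in\{\pm1\}^L$ to each of these fewer than $2M$ intervals. It is *incoherent* if $(v_J,v_{J'})\ge-\theta$ for all $J\ne J'$.

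A *block* is an array $a=(a^0,\dots,a^{m-1})$ with $a^\ell\in[-1,1]^L$. It *names* $J\in\mathcal D_\ell$ if $(a^\ell,v_J)\ge\theta$. Define its position and its response by
$$I(a)=\min\Big\{M-1,\ 1+\max\big(\{0\}\cup\{\min J: a\text{ names }J\}\big)\Big\},\qquad\Gamma(a)=\big(v_{J_\ell(I(a))}\big)_{0\le\ell<m}.$$

### 5.2 The Forecasting Game

The state $s\in\{0,1\}$ is drawn uniformly and stays fixed during the episode. There is one agent $(s,h,c)$ for every state $s$, step $h$ and block coordinate $c$, so $N=2HmL$.

At step $h$ in state $s$, this agent chooses a number $a_{h,c}$ from the grid of spacing $\theta/4$ in $[-1,1]$. Everywhere else its only action is $0$. The joint action at step $h$ is thus a block $a_h$. Put $a_0=0$.

The features of agent $(s,h,c)$ lie in $\mathbb R^2$ and vanish except as follows.

| State | Step | Feature |
|---|---|---|
| $s$ | $h-1$ (if $h>1$) | $(0,\ -a_{h-1,c}/4)$ |
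| $s$ | $h$ | $(-a_{h,c}^2/32,\ a_{h,c}/4)$ |
| $1-s$ | every $h'$ | $(0,\ -\Gamma_c(a_{h'})/(2H))$ |

Every agent has the utility $F(z)=z_1-z_2^2/2$. Assumptions 4.1 and 4.2 hold on the unit ball with $G=2$ and $\beta=1$. Only the codebook is unknown.

An agent acts once, and nothing that happens later in that episode affects its features. Threats therefore cannot sustain an equilibrium.

### 5.3 Structure and Cost of Equilibria

Let $\mathbb E_\pi^s$ denote expectation under $\pi$ given state $s$. The target of population $s$ is
$$X^s(\pi)=\mathbb E_\pi^{1-s}\Big[\frac1H\sum_{h=1}^H\Gamma(a_h)\Big].$$
Draw $\pi\sim\sigma$ and play one episode in state $s$. Let $\mu_h^s=\mathbb E[X^s(\pi)\mid a_1,\dots,a_h]$. Coarse deviations already force the actions to track this posterior mean.

**Lemma 5.1.** If $\sigma$ is an $\epsilon_m$-CCE, then $\frac1H\sum_{h=1}^H\mathbb E(a_{h,c}-\mu^s_{h,c})^2\le\theta^2$ for every $s$ and $c$.

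See Appendix F for the proof. Accurate forecasts push the play to the end of the line.

**Lemma 5.2.** Let the codebook be incoherent and let $\sigma$ be an $\epsilon_m$-CCE. Draw $\pi\sim\sigma$ and play two independent episodes of $\pi$, one in each state. With probability at least $5/8$, some block played has position $M-1$.

See Appendix G for the proof. Such a block is hard to find.

**Lemma 5.3.** A uniformly random codebook is incoherent with probability at least $1-2e^{-8}$. For such a random codebook, an algorithm making at most $M-2$ adaptive evaluations of $\Gamma$ evaluates it at a block of position $M-1$ with probability at most $2e^{-8}$.

See Appendix H for the proof. These lemmas give the lower bound, proved in Appendix I.

**Theorem 5.4.** Let $0<\epsilon\le2^{-17}\beta$ and $m=\lfloor\sqrt{2^{-17}\beta/\epsilon}\rfloor$. There is a family of games with
$$S=d=2,\qquad A=O(m),\qquad H=O(m^2),\qquad N=O(m^6),\qquad F_i(z)=\beta(z_1-z_2^2/2),$$
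satisfying Assumptions 4.1 and 4.2 with $G=2\beta$, for which the following holds. Any algorithm that outputs an $\epsilon$-CCE with probability at least $1/2$ on every member makes more than $2^m-2H-2$ queries in the worst case.

In particular, no algorithm learns an $\epsilon$-CCE from $\mathrm{poly}(N,S,A,H,G/\epsilon)\cdot e^{o(\sqrt{\beta/\epsilon})}$ episodes.

Every CE is a CCE, so Theorems 4.6(i) and 5.4 determine the exponent for both notions. The hidden information can also be moved from the features into the transitions.

**Corollary 5.5 (Marginal occupancy utilities).** Suppose every utility is a known concave quadratic function of the agent's own marginal occupancy measure, with $\beta=1$ and $G=2$. Learning an $\epsilon$-CCE still requires $e^{\Omega(\epsilon^{-1/19})}$ queries as $\epsilon\to0$, on games with $N,S,A,H\le\mathrm{poly}(1/\epsilon)$.

## 6 Conclusions

Concave utilities cost a single agent only polynomially many calls to a linear RL solver. With many self-interested agents and smooth utilities, the cost is $e^{\Theta(\sqrt{\beta/\epsilon})}$, and a decentralized algorithm attains it.

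Two questions remain. For nonsmooth Euclidean-Lipschitz utilities, our bounds place the exponent only between orders $\epsilon^{-1/2}$ and $\epsilon^{-1}$. Also, the lower bound uses deviations that observe earlier actions, as the standard definition allows. It does not address the weaker notion in which deviations must be Markov.

# Appendix

## A Further Context

**Linearization.** Reductions from convex to linear RL for one agent appear in [12, 18]. Computing each agent's reward by differentiating its private utility at an empirical marginal occupancy measure is due to [19], where the agents form a team.

**Calibration.** Best responses to calibrated forecasts of the opponents' play lead to correlated equilibria [10]. Peng [15] made calibration possible in high dimension. The harmonic weights and their analysis through the Hilbert transform are from [8]. Our use of them differs in what is forecast: an agent predicts its *own* occupancy measure, and the forecast's index becomes the once-only draw in Definition 2.1.

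**Lower Bounds.** Anagnostides et al. [1] prove hardness of polynomially supported CE in one-shot concave games, using a game in which one player imitates another. In that setting CCE are easy. Foster et al. [9] prove hardness of sparse CCE in linear Markov games, using a deviator who infers the hidden mixture component from the history. There, unrestricted CCE are easy. Random vectors on a tree were used for swap-regret lower bounds in [5]. We use all three devices, together with the standard argument that an oracle reveals one step of a hidden chain per query. Theorem 5.4 concerns CCE with no restriction on the output.

**Stationarity.** Our output policies are nonstationary. Stationary Markov CCE are PPAD-hard already for linear utilities [6].

**The Once-Only Draw.** Correlated equilibria with all randomness inside the utility were studied for one-shot games in [16], and related constrained equilibria are PPAD-hard [4]. The following routine reduction justifies the remark after Definition 2.1.

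The PPAD-complete problem Pure-Circuit [7] asks for values in $\{0,1,\bot\}$ on variables, each of which is the output of exactly one gate on three distinct variables.

- A NOR gate outputs $1$ if both inputs are $0$, and $0$ if either input is $1$.
- A PURIFY gate has two outputs. At least one is in $\{0,1\}$, and both equal the input when the input is in $\{0,1\}$.

Take $H=1$ and one agent with action $a_w\in\{0,1\}$ for each variable $w$. Give it the feature $(a_w-f_w(a))/4$ and the utility $-z^2$. For a NOR gate with inputs $u,v$, let $f_w=\frac32-2(a_u+a_v)$. For the two outputs of a PURIFY gate with input $u$, use $3a_u-\frac12$ and $3a_u-\frac32$.

Suppose a single joint policy with marginals $x$ is a $\frac1{1600}$-CCE. Agent $w$ can deviate to the marginal $x_w'$, the projection of $f_w(x)$ onto $[0,1]$. This gains at least $(x_w-x'_w)^2/16$, so $|x_w-x'_w|\le0.1$. Reading $x_w\le0.1$ as $0$, $x_w\ge0.9$ as $1$, and other values as $\bot$ satisfies every gate. Hence computing the marginals of such a policy is PPAD-hard.

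## B Proof of Lemma 4.3

We use the following guarantee from [13]. In an episodic Markov game with deterministic rewards in $[0,1]$, let every agent run V-learning with its swap-regret subroutine for $\tilde O(H^5SA^2/\epsilon_0^2)$ episodes. Then, with probability at least $1-\delta_0$, no deterministic deviation from the output policy gains more than $\epsilon_0$. The dependence on $N$ and $1/\delta_0$ is logarithmic. Agents observe only states and their own actions and rewards, and the output policy depends only on a shared seed and the states.

Our game fits this model after prepending a dummy initial state and treating unavailable actions as copies of an available one. A randomized deviation is a mixture of deterministic ones, so linearity extends the guarantee to it.

The dual norm of $r_i^t$ is at most $G$, so the rewards of $\mathcal M(r^t)$ lie in $[-G,G]$. Rescale them to $[0,1]$. Conditionally on the earlier rounds, apply the guarantee with $\epsilon_0=\epsilon/(8G)$ and $\delta_0=\delta/(6n)$. The first inequality in (2) then holds in all rounds with probability at least $1-\delta/2$.

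Given $\pi^t$, the estimate $\hat y_i^t$ averages $B$ independent vectors of norm at most $1$ and mean $y_i^t$.

- For $q=2$, we have $\mathbb E\|\hat y_i^t-y_i^t\|\le B^{-1/2}$. McDiarmid's inequality gives $\mathbb P(\|\hat y_i^t-y_i^t\|>B^{-1/2}+u)\le e^{-Bu^2/2}$.
- For other $q$, Hoeffding's inequality shows that some coordinate errs by more than $1/(dW)$ with probability at most $2de^{-B/(2d^2W^2)}$.

In both cases, our choice of $B$ gives $\mathbb P(\|\hat y_i^t-y_i^t\|>1/W)\le\delta/(6nN)$. A union bound over $i$ and $t$ completes the proof. ∎

## C Proof of Lemma 4.4

Fix $i$ and $\psi$, and drop the subscript $i$. Let $\tilde y^t=z^{\psi\diamond\pi^t}$. The index $j$ is part of the seed of $\Pi^\tau$, so
$$\tilde x^\tau:=z^{\psi\diamond\Pi^\tau}=\sum_jw_j\tilde y^{\tau+j}.$$
Since $g^\tau$ is a supergradient at $p^\tau$,
$$F(\tilde x^\tau)-F(x^\tau)\le F(p^\tau)+\langle g^\tau,\tilde x^\tau-p^\tau\rangle-F(x^\tau)=D(x^\tau,p^\tau)+\langle g^\tau,\tilde x^\tau-x^\tau\rangle.$$
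Sum the last term over $\tau$ and group the summands by $t=\tau+j$:
$$\sum_{\tau\in\mathcal T}\sum_{j=1}^nw_j\langle g^\tau,\tilde y^{\tau+j}-y^{\tau+j}\rangle=\sum_{t=n+2}^{3n}\langle r^t,\tilde y^t-y^t\rangle\le2n\cdot\frac\epsilon4.$$
The equality uses $g^\tau=0$ outside $\mathcal T$, and the inequality is (2). Dividing by $n$ proves the lemma. ∎

## D Proof of Lemma 4.5

In this appendix only, $\pi$ denotes the number. For $1<\rho<\infty$, let $\rho^*=\max\{\rho,\rho/(\rho-1)\}$. Convolution with the kernel $1/j$, $j\ne0$, has norm $\pi\cot(\pi/(2\rho^*))$ on $\ell_\rho(\mathbb Z)$ [2]. This norm is at most $2\rho^*$, and it is the same for real and complex sequences. For $\rho=2$ it equals $\pi$, which is Hilbert's inequality.

Define $(\mathcal Ky)^\tau=\sum_{j=1}^n(y^{\tau+j}-y^{\tau-j})/j$. For $0<|j|\le n$, its kernel splits as
$$\frac1j=\frac1j\Big(1-\frac{|j|}n\Big)+\frac{\operatorname{sign}(j)}n.$$
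The numbers $(1-|j|/n)_+$ are the Fourier coefficients of the Fejér kernel, which is a probability density. The first part is therefore an average of modulations of the full kernel, and each modulation has the same operator norm. The second part has $\ell_1$ norm $2$. Hence
$$\|\mathcal K\|_{2\to2}\le\pi+2,\qquad\|\mathcal K\|_{\rho\to\rho}\le2\rho^*+2. \tag{3}$$
Summing over coordinates extends (3) to sequences in $(\mathbb R^d,\ell_\rho)$.

Drop the subscript $i$, and set $y^t=0$ outside $1\le t\le3n$. For $\tau\in\mathcal T$,
$$x^\tau-p^\tau=\frac{(\mathcal Ky)^\tau}W+\sum_jw_j(y^{\tau-j}-\hat y^{\tau-j}). \tag{4}$$
By (2), the last sum has norm at most $1/W$.

For $q=2$, we have $\sum_t\|y^t\|^2\le3n$. By (3), the root mean square norm of (4) over $\mathcal T$ is at most $(\sqrt3(\pi+2)+1)/W\le10/W$. This proves (i).

For (ii), let $1/\rho$ be the point of $[1/\kappa,1-1/\kappa]$ nearest to $1/q$. Then $\rho^*\le\kappa$. One of the norms $\ell_\rho$ and $\ell_q$ dominates the other, by a factor of at most $d^{1/\kappa}\le e$. Jensen's inequality and (3) give
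$$\frac1n\sum_{\tau\in\mathcal T}\|(\mathcal Ky)^\tau\|\le e\cdot3^{1/\rho}(2\kappa+2)\le9e\kappa\le25\kappa.$$
Together with (4), this proves (ii). ∎

## E Proof of Theorem 4.6

Work on the event (2). By Lemma 4.4, it suffices to show that the average of $D_i(x_i^\tau,p_i^\tau)$ is at most $\epsilon/2$. Note that $W\ge\max\{1,\ln n\}$.

In case (i), smoothness gives $D_i(x,p)\le\frac\beta2\|x-p\|^2$. By Lemma 4.5(i), the average is at most $50\beta/W^2\le\epsilon/2$.

In the other cases, concavity gives
$$D_i(x,p)\le\langle\nabla F_i(p)-\nabla F_i(x),\,x-p\rangle\le2G\|x-p\|.$$
By Lemma 4.5, the average is at most $20G/W$ in case (ii) and $52\kappa G/W$ in case (iii). Both are at most $\epsilon/2$. The episode count follows from Lemma 4.3. ∎

### E.1 Proof of Corollary 4.7

Use the features $(1-\gamma)\gamma^{h-1}\mathbf e(s,a_i)$ for $h<H$ and $\gamma^{H-1}\mathbf e(s,a_i)$ for $h=H$. Their weights sum to one. Whatever is played after step $H$, the vector $z_i^\pi$ is within $2\gamma^H$ of the discounted occupancy measure in $\ell_1$, and hence in $\ell_q$. The gain from any deviation therefore changes by at most $4G\gamma^H\le\epsilon$. ∎

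## F Proof of Lemma 5.1

Fix $s$ and $c$. Abbreviate $X=X_c^s(\pi)$, $u_h=a_{h,c}$ and $\mu_h=\mu^s_{h,c}$. Unsubscripted expectations are over $\pi\sim\sigma$ and an episode in state $s$.

Each state has probability $1/2$, so agent $(s,h,c)$ has
$$z_1^\pi=-\tfrac1{64}\mathbb E_\pi^s[u_h^2],\qquad z_2^\pi=\tfrac18\mathbb E_\pi^s[u_h-u_{h-1}]-\tfrac14X.$$
Expanding the square gives
$$-64F(z^\pi)=\mathbb E_\pi^s[(u_h-X)^2]+\tfrac12\big(\mathbb E_\pi^s[u_h-u_{h-1}]\big)^2+2X\,\mathbb E_\pi^s[u_{h-1}]+X^2. \tag{5}$$

Let this agent deviate to the grid point $b$ nearest to $\mu_{h-1}$. Then $|b-\mu_{h-1}|\le\eta:=\theta/8$. The deviation is coarse, since $\mu_{h-1}$ is a function of the history.

The agent has a choice only at step $h$ in state $s$. For every $\pi$, the deviation therefore changes neither $X$ nor the law of $a_1,\dots,a_{h-1}$. Formula (5) remains valid with $b$ in place of $u_h$, and its last two terms are unchanged. Apply the CCE condition, drop a nonnegative term on the left, and use Jensen's inequality on the right:
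$$\mathbb E(u_h-X)^2\le\mathbb E(b-X)^2+\tfrac12\mathbb E(b-u_{h-1})^2+64\epsilon_m. \tag{6}$$

Put $e_h=\mathbb E(u_h-\mu_h)^2$ and $\Delta_h=\mathbb E(\mu_h-\mu_{h-1})^2$. By orthogonality of conditional expectations,
$$\mathbb E(u_h-X)^2=e_h+\mathbb E(\mu_h-X)^2,\qquad\mathbb E(b-X)^2\le\eta^2+\Delta_h+\mathbb E(\mu_h-X)^2.$$
Young's inequality gives $\mathbb E(b-u_{h-1})^2\le\frac32e_{h-1}+3\eta^2$. Substituting into (6),
$$e_h\le\tfrac34e_{h-1}+\Delta_h+\tfrac52\eta^2+64\epsilon_m.$$
Since $u_0=0$ and $(\mu_h)$ is a martingale in $[-1,1]$, we have $e_0+\sum_h\Delta_h=\mathbb E\mu_H^2\le1$. Summing over $h$ yields
$$\frac1H\sum_{h=1}^He_h\le\frac4H+10\eta^2+256\epsilon_m=\Big(\frac14+\frac{10}{64}+\frac12\Big)\theta^2\le\theta^2.\qquad∎$$

## G Proof of Lemma 5.2

Choose independent uniform steps $h^0$ and $h^1$. Let $\alpha_s$ be the block played at step $h^s$ of the episode in state $s$, and let $I_s=I(\alpha_s)$. Let $\mathcal G_s$ be generated by $h^s$ and the blocks of that episode up to and including step $h^s$.

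Fix $s$ and write $\nu=\mu^s_{h^s}$. Given $\pi$, the block $\alpha_{1-s}$ is independent of $\mathcal G_s$, and $\Gamma(\alpha_{1-s})$ has mean $X^s(\pi)$. Hence $\nu=\mathbb E[\Gamma(\alpha_{1-s})\mid\mathcal G_s]$. With $p(J)=\mathbb P(I_{1-s}\in J\mid\mathcal G_s)$, this says that
$$\nu^\ell=\sum_{J\in\mathcal D_\ell}p(J)\,v_J.$$
Incoherence gives $(\nu^\ell,v_J)\ge p(J)-\theta$ for $J\in\mathcal D_\ell$. If $\alpha_s$ does not name $J$, the Cauchy–Schwarz inequality then gives
$$p(J)\le2\theta+|\alpha_s^\ell-\nu^\ell|. \tag{7}$$

Suppose $I_s<M-1$. Then $\alpha_s$ names no interval with $\min J\ge I_s$. Since $I_s\ge1$, the binary expansion of $M-I_s$ partitions $\{I_s,\dots,M-1\}$ into intervals, at most one from each $\mathcal D_\ell$. Inequality (7) applies to each of them.

By Lemma 5.1 and Jensen's inequality, $\mathbb E|\alpha_s^\ell-\nu^\ell|\le\theta$. Therefore
$$\mathbb P\big(I_s<M-1,\ I_{1-s}\ge I_s\big)\le\sum_{\ell=0}^{m-1}\big(2\theta+\mathbb E|\alpha_s^\ell-\nu^\ell|\big)\le3m\theta=\frac3{16}.$$
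If both positions are below $M-1$, this event occurs for at least one value of $s$. Thus both are below $M-1$ with probability at most $3/8$. ∎

## H Proof of Lemma 5.3

For fixed $u\in[-1,1]^L$ and uniform $v\in\{\pm1\}^L$, Hoeffding's inequality gives
$$\mathbb P\big((u,v)\ge\theta\big)\le e^{-\theta^2L/2}=e^{-2m-8}\le e^{-8}/M^2. \tag{8}$$
There are fewer than $2M^2$ pairs of intervals, so symmetry and a union bound prove the first claim.

For the second claim, consider a modified run. In it, the $k$-th evaluation computes the position using only intervals with $\min J\le k-1$. This position is at most $k$, so the answer depends only on codewords with $\min J\le k$.

By induction, the $k$-th block submitted in the modified run is independent of all codewords with $\min J\ge k$. By (8), it names one of those intervals with probability at most $2e^{-8}/M$. With probability at least $1-2e^{-8}$, this happens for no $k\le M-2$.

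On that event, the true and modified runs coincide when given the same internal randomness. The $k$-th block then has position at most $k\le M-2$. ∎

## I Proof of Theorem 5.4

Take the games of Section 5.2 for all codebooks, with utilities multiplied by $\beta$. Since $\epsilon/\beta\le\epsilon_m$, an $\epsilon$-CCE of the scaled game is an $\epsilon_m$-CCE of the original one. Each query can be answered with one evaluation of $\Gamma$.

Suppose an algorithm succeeds with probability at least $1/2$ using at most $M-2H-2$ queries. Run it on a uniformly random codebook. Then draw $\pi$ from its output and play one episode in each state, evaluating $\Gamma$ at every block played. This uses at most $M-2$ evaluations in total.

With probability at least $1/2-2e^{-8}$, the codebook is incoherent and the output is an equilibrium. By Lemma 5.2, a block of position $M-1$ is evaluated with probability at least $\frac58(\frac12-2e^{-8})>2e^{-8}$. This contradicts Lemma 5.3. ∎

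### I.1 Proof of Corollary 5.5

Modify the game of Section 5.2 by appending an idle step and adding a label to the state. The label is initially blank. After step $h\le H$ it becomes $(j,k,\zeta)$. Here $j$ is a uniform agent, $k\in\{1,2\}$ is uniform, and $\zeta\in\{\pm1\}$ has mean equal to the $k$-th coordinate of $\phi_{j,h}(s,a_h)$.

The old expected features are then known linear functions of the new marginal occupancy measures:
$$z_{i,k}^\pi=2N(H+1)\sum_{s,\zeta,a_i}\zeta\,\lambda_i^\pi\big((s,(i,k,\zeta)),a_i\big)=:(U_i\lambda_i^\pi)_k.$$
The two rows of $U_i$ have disjoint supports of size at most $4A$. Its operator norm is therefore at most $\Lambda=4N(H+1)\sqrt A$, and $\Lambda^2=\Theta(m^{17})$. Give agent $i$ the utility $F(U_i\lambda)/\Lambda^2$. It is concave and $1$-smooth, and its gradient has norm at most $2$ on the simplex.

Fix the codebook. The labels can be generated from the old history and independent noise. Including that noise in the seed turns each joint policy of the new game into one of the old game. Every coarse deviation of the old game is available in the new one and has the same effect. Hence an $(\epsilon_m/\Lambda^2)$-CCE of the new game induces an $\epsilon_m$-CCE of the old game, and Lemma 5.2 applies.

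Each new transition needs at most one evaluation of $\Gamma$. The proof of Theorem 5.4 thus gives the bound $2^m-2H-2$ at accuracy $\epsilon_m/\Lambda^2=\Theta(m^{-19})$. ∎
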